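# Stability Regions of Partially-Controllable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** If all nodes of a wired network are controllable, the stabilizable arrival rates form a polytope. If some nodes follow a queue-dependent policy of their own, the region has been described only in special cases, and existing algorithms take stabilizability as a hypothesis. In this paper, we determine which sets can be the stability region of an overlay on a work-conserving underlay. We first study periodic link capacities. The regions produced by computable underlay policies are exactly the computably enumerable convex corners, and fixed routes with strict priorities already produce all of them. We then find a threshold in the tunnel length $d$. Below a $1/d$ fraction of capacity, a simple algorithm has polynomial backlog without knowing the underlay policy. At a $100/d$ fraction, even an optimal controller has no computable backlog bound, and no algorithm approximates the capacity within a factor smaller than $d/17$. Next, we show that the region remains uncomputable with constant link capacities if one node can use only one outgoing link per slot.

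## I. Introduction

The theory of network control rests on two facts [1], [2]. The stability region is described by flow constraints, and BackPressure supports its interior with moderate backlog. Both facts require the operator to control every node.

An overlay operator controls only the nodes at the ends of its tunnels. In between, packets pass through legacy nodes that schedule them by their own rules. Liang and Modiano [3] posed the problem of stabilizing such a partially-controllable network whenever this is possible, and identified queue-dependent legacy policies as the difficult case. This raises two prior questions. When is it possible, and how much of the achievable throughput can an algorithm guarantee?

One might expect the flow constraints to give the answer if the legacy nodes use fixed routes and never idle a link, since the operator can time its packets freely. They do not. Appendix C contains $n$ tunnels, at most two of which share any link, for which the flow constraints allow $n$ packets per period. Under strict priorities, no sequence of injections into these tunnels delivers more than four.

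In this paper, we answer both questions. First, we consider links whose capacities follow a periodic schedule, as in time-division systems. We characterize the possible stability regions and determine, up to a constant factor, the fraction of capacity that can be guaranteed. Second, we consider constant capacities with the scheduling constraint used in the examples of [3], under which a node transmits to one neighbor per slot.

### A. Related Work

Jones et al. [4] studied where to place overlay nodes. Paschos and Modiano [5] proved that the flow polytope is achievable under any work-conserving underlay if the tunnels do not overlap, and left overlapping tunnels open. Rai et al. [6] allowed overlaps but required a universally stable underlay scheduler. The TUCRL algorithm of [3] allows queue-dependent policies. It assumes that a stabilizing policy exists and that one queue vector can be reached from another in linear time. Later work treats adversarial or unobservable nodes [7]–[9] and learning with unbounded queues [10]. These results also assume that the load can be supported.

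Priorities can destabilize an underloaded network [11] by creating virtual stations, which are sets of classes that cannot be served together [12], [13]. Our ring of tunnels is a many-flow version of this idea that works against every injection pattern. Stability at loads of order $1/d$ is known from network calculus [14] and adversarial queueing [15]. Theorem 2 is an elementary variant of those results, included because our lower bounds match it.

The closest results in method are those of Gamarnik [16] and Gamarnik and Katz [17], from whom we take the use of counter machines. The latter prove that stability is undecidable for priority networks with given arrival streams, some finite buffers and some zero service times. Such results concern a prescribed input and do not bound what a controller of the input can achieve. Here the controller supplies every packet, including those that drive the computation, and may try to cheat. Papadimitriou and Tsitsiklis [18] proved that a control problem for closed networks is EXP-complete. The form of Theorem 1 follows the characterization of the entropies of multidimensional shifts of finite type by Hochman and Meyerovitch [19].

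### B. Our Contributions

First, we characterize the stability regions of overlays on computable work-conserving underlays with periodic capacities (Theorem 1). A finite network with strict priorities can have a quarter disc as its region, or an uncomputable number as its capacity.

Next, we show that the worst-case price of not controlling the underlay scheduler is a factor $\Theta(d)$. The same factor separates polynomial guarantees from uncomputable ones, both for estimating capacity and for bounding backlog (Theorems 2–4). The lower bounds hold even if the controller knows the underlay policy and observes every queue.

Finally, we prove uncomputability for constant link capacities (Theorem 5).

## II. System Model

Time is slotted, and the network is a directed graph with controllable and uncontrollable nodes. A **tunnel** is a simple path with controllable endpoints and uncontrollable interior nodes. A finite set $\mathcal R$ of tunnels is given, each with at most $d$ links. Link $e$ has a nonnegative integer capacity $c_e(t)$ of period $P$, whose sum over a period is $\kappa_e\ge1$. A packet sent in slot $t$ can use its next link from slot $t+1$. Buffers are unbounded and initially empty.

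There are $K$ flows with distinct source-destination pairs. Flow $k$ can use the nonempty set $\mathcal R_k$ of tunnels from its source to its destination. Arrival vectors are i.i.d. with mean $\lambda$, and their entries are bounded by some $a_{\max}$. Packets wait at their source until the controller injects them into a tunnel, subject to the capacity of its first link. As in [5], dummy packets are allowed. They may be sent on any tunnel, including tunnels that belong to no flow.

Each link leaving an uncontrollable node keeps one queue per tunnel. The **uncontrollable policy** maps $t\bmod P$ and the vector of these queue lengths to transmissions. It is **work-conserving**: each link sends as many waiting packets as its capacity permits. In a **priority network**, each such link serves its tunnels in a fixed order of priority.

**Definition 1.** Let $Q(t)$ be the total number of packets, real or dummy, at the sources and in the underlay. The network is rate stable if $\mathbb E[Q(t)]/t\to0$. The **stability region** $\Lambda$ is the closure of the set of means of arrival processes for which some controller achieves rate stability. For one flow we write $\Lambda=[0,\lambda^*]$ and call $\lambda^*$ the capacity.

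Let $\Lambda_{\rm LP}$ be the set of $\lambda\ge0$ for which there are $y_r\ge0$ with
$$\sum_{r\in\mathcal R_k}y_r=\lambda_k\quad\forall k,\qquad \sum_{r\ni e}y_r\le\kappa_e/P\quad\forall e.$$
This is the region available on the same tunnels to an operator who also schedules the underlay. Clearly $\Lambda\subseteq\Lambda_{\rm LP}$.

**Definition 2.** A **convex corner** is a compact convex set $C\subseteq\mathbb R_+^K$ with nonempty interior such that $0\le x'\le x\in C$ implies $x'\in C$. It is **computably enumerable** (c.e.) if some algorithm lists a set of rational points whose closure is $C$.

A **cycle** is a sequence of injections, of length a multiple of $P$, that takes the underlay from empty to empty. Its rate is the vector whose $k$th entry is the number of packets sent on $\mathcal R_k$ per slot.

**Lemma 1.** *$\Lambda$ is a convex corner. It is the closure of the set of nonnegative vectors dominated by the rate of some cycle.*

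*Proof.* See Appendix A. ∎

We use two consequences, in which deliveries on $\mathcal R_k$ include dummy packets. If the delivery vector of the first $T$ slots always lies in $(T+O(1))C$ for a convex corner $C$, then $\Lambda\subseteq C$. If some injection sequence delivers at long-run rate $x$ with bounded underlay backlog, then $x\in\Lambda$.

## III. Periodic Link Capacities

### A. Characterization of the Stability Region

**Theorem 1.** *For a set $C\subseteq\mathbb R_+^K$, the following are equivalent.*

1. *$C$ is the stability region of a network with a computable work-conserving uncontrollable policy.*
2. *$C$ is the stability region of a priority network.*
3. *$C$ is a c.e. convex corner.*

*Proof.* Listing all cycles shows that 1 implies 3. The main step is that 3 implies 2. We build a ring of tunnels whose throughput is small unless a packet passes certain links at a particular time. The controller cannot inject such a packet directly. It arises only when another packet is delayed by a full link, and the link can be filled only by traffic that certifies a correct step of a counter machine. The machine permits high throughput only at rates that it has verified to lie in $C$. See Appendices B–D. ∎

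Thus strict priorities are as expressive as arbitrary computable policies. The set $\{x\ge0:x_1^2+x_2^2\le1\}$ is a stability region. So is $[0,\sum_{N\in H}4^{-N}]$, where $H$ is a c.e. undecidable set of positive integers. For this one fixed network, no algorithm decides whether a given rational rate lies in $\Lambda$.

### B. Batch-and-Drain Algorithm

A $1/d$ fraction of the flow polytope is always available. Define $\gamma(x)=\min\{\gamma\ge0:x\in\gamma\Lambda_{\rm LP}\}$.

**Algorithm 1 (Batch-and-Drain).** Repeat the following.

1. Let $x$ count the packets waiting at the sources. If $x=0$, wait one slot and start a new batch.
2. By linear programming, find $y\ge0$ with $\sum_{r\in\mathcal R_k}y_r=x_k$ and $\sum_{r\ni e}y_r\le\gamma(x)\kappa_e/P$. Assign these packets to tunnels, at most $\lceil y_r\rceil$ to tunnel $r$.
3. Inject them as fast as the first links allow, and wait until all are delivered.

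The algorithm uses no dummy packets. It needs neither $\lambda$, nor the uncontrollable policy, nor the underlay queue lengths.

**Theorem 2.** *Let $0<\epsilon<1$ and $\lambda\in\frac{1-\epsilon}{d}\Lambda_{\rm LP}$. Under any work-conserving uncontrollable policy, Batch-and-Drain satisfies, for all $T$,*
$$\frac1T\sum_{t<T}\mathbb E[Q(t)]\le2Ka_{\max}\left[\Big(\frac{dPKa_{\max}}{\epsilon}\Big)^2+\frac{2dP(|\mathcal R|+1)}{\epsilon}\right]^2 .$$
*In particular, $\frac1d\Lambda_{\rm LP}\subseteq\Lambda\subseteq\Lambda_{\rm LP}$.*

*Proof.* A packet waits for at most one batch of work at each link, so batch lengths contract. See Appendix E. ∎

### C. Limits on the Performance of Any Algorithm

The next two theorems show that the factor $d$ cannot be improved by more than a constant. Fix a c.e. undecidable set $H$ of positive integers. Below, $d_0$ is an absolute constant.

**Theorem 3.** *For every $d\ge d_0$, one can compute from $N$ a single-flow priority network, with tunnels of at most $d$ links, such that*
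$$\Lambda=\Lambda_{\rm LP}\ \text{ if }N\in H,\qquad \Lambda\subseteq\frac{17}{d}\Lambda_{\rm LP}\ \text{ if }N\notin H.$$

*Proof.* The machine permits high throughput only after accepting $N$. See Appendix F. ∎

Hence, for $\beta<d/17$, no algorithm always returns a rational number in $[\lambda^*/\beta,\lambda^*]$. For $\beta=d$, a linear program does so.

**Theorem 4.** *Let $d\ge d_0$, and let $\Phi$ be any computable function from network descriptions to integers. There is a single-flow priority network $\mathcal N$, with tunnels of at most $d$ links, that has the following property. For Bernoulli arrivals of any rate $\lambda\in[\frac{100}{d}\lambda^*,\lambda^*)$, every controller has*
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[Q(t)]\ge\Phi(\mathcal N),$$
*even if only real packets are counted.*

*Proof.* Every interval of high throughput must follow a long computation, during which real packets accumulate. See Appendix G. ∎

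Theorem 4 concerns long-run backlog at a small fraction of the true capacity. It is therefore neither a heavy-traffic effect nor a cost of learning. It also does not come from trapping states, since the underlay empties in linear time once injections stop. There is no conflict with [3], whose bounds treat the optimal backlog and the communication time as constants of the network.

## IV. Constant Link Capacities

Now let $P=1$, so that only the arrivals vary over time. We allow one more kind of uncontrollable node. A **single-transmitter node** has two outgoing links and can use only one in each slot. It uses the first if a packet is waiting for it, and the second otherwise. Lemma 1 holds with the same proof.

**Theorem 5.** *For every c.e. convex corner $C\subseteq\mathbb R_+^K$, there are a rational $\eta>0$ and a priority network with constant capacities and $K$ single-transmitter nodes such that*
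$$\Lambda=[0,1]^K+\eta C .$$

*Proof.* A single-transmitter node gains a slot when two packets reach it together. This requires an upstream delay, which only a correct computation can cause. See Appendix H. ∎

In particular, one single-transmitter node is enough to make the capacity of a time-invariant network uncomputable.

## V. Conclusions

In this paper, we characterized the stability regions of overlays on computable work-conserving underlays with periodic capacities. Beyond being a convex corner, such a region is restricted only by enumerability. A fraction of order $1/d$ can be used efficiently, and no larger order admits a computable guarantee.

Our constructions use exact timing and dummy packets. We have not settled the case of independently failing links, nor that of constant capacities with no single-transmitter node, which is the overlapping-tunnel setting of [5].

## References

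[1] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automatic Control*, 37(12), 1992.

[2] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[3] Q. Liang and E. Modiano. Optimal network control in partially-controllable networks. arXiv:1901.01517, 2019.

[4] N. M. Jones, G. S. Paschos, B. Shrader, and E. Modiano. An overlay architecture for throughput optimal multipath routing. *IEEE/ACM Trans. Networking*, 2017.

[5] G. S. Paschos and E. Modiano. Throughput optimal routing in overlay networks. *Allerton Conference*, 2014.

[6] A. Rai, R. Singh, and E. Modiano. A distributed algorithm for throughput optimal routing in overlay networks. arXiv:1612.05537, 2016.

[7] Q. Liang and E. Modiano. Optimal network control with adversarial uncontrollable nodes. *ACM MobiHoc*, 2019.

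[8] B. Liu and E. Modiano. Optimal control for networks with unobservable malicious nodes. *IFIP Performance*, 2021.

[9] B. Liu, Q. Liang, and E. Modiano. Tracking MaxWeight: Optimal control for partially observable and controllable networks. *IEEE/ACM Trans. Networking*, 2023.

[10] B. Liu, Q. Xie, and E. Modiano. RL-QN: A reinforcement learning framework for optimal control of queueing systems. *ACM TOMPECS*, 2022.

[11] A. N. Rybko and A. L. Stolyar. Ergodicity of stochastic processes describing the operation of open queueing networks. *Problems of Information Transmission*, 28, 1992.

[12] J. G. Dai and J. H. Vande Vate. The stability of two-station multitype fluid networks. *Operations Research*, 48(5), 2000.

[13] J. J. Hasenbein. Necessary conditions for global stability of multiclass queueing networks. *Operations Research Letters*, 21, 1997.

[14] A. Charny and J.-Y. Le Boudec. Delay bounds in a network with aggregate scheduling. *QofIS*, 2000.

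[15] Z. Lotker, B. Patt-Shamir, and A. Rosén. New stability results for adversarial queuing. *SIAM J. Computing*, 33(2), 2004.

[16] D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. *Mathematics of Operations Research*, 27(2), 2002.

[17] D. Gamarnik and D. Katz. On deciding stability of multiclass queueing networks under buffer priority scheduling policies. *Annals of Applied Probability*, 19(5), 2009.

[18] C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of optimal queuing network control. *Mathematics of Operations Research*, 24(2), 1999.

[19] M. Hochman and T. Meyerovitch. A characterization of the entropies of multidimensional shifts of finite type. *Annals of Mathematics*, 171, 2010.

[20] M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

## Appendix A: Proof to Lemma 1

Suppose that $\lambda$ is dominated by the rate of a cycle. Repeat the cycle, using real packets when available and dummy packets otherwise. The underlay backlog is bounded. Each source has bounded i.i.d. arrivals and periodic service of at least the same mean rate, so it is rate stable.

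Conversely, suppose that some controller is rate stable for $\lambda$, and let $\epsilon>0$. Take a large multiple $T$ of $P$. By Markov's inequality and the law of large numbers, some sample path has $Q(T)\le\epsilon T$ and at least $(\lambda_k-\epsilon)T$ arrivals to each flow $k$. Copy its injections and then stop. While the underlay is nonempty, some packet advances in every period, so it empties within $dP\lceil\epsilon T\rceil$ slots. The resulting cycle has rate at least
$$\frac{(\lambda_k-2\epsilon)T}{T+dP\lceil\epsilon T\rceil}$$
in coordinate $k$. Let $T\to\infty$ and then $\epsilon\to0$.

Concatenating cycles gives convexity, and $\Lambda\subseteq\Lambda_{\rm LP}$ gives boundedness. A cycle that sends one packet of each flow gives a nonempty interior. ∎

## Appendix B: Counter Machines

A **machine** has finitely many states, finitely many instructions, and finitely many counters (at least one) with values in $\mathbb Z_+$. An instruction has a source state, a different target state, and one of the operations *increment*, *decrement*, *keep* or *zero-test* for each counter. It is executable if the counters it decrements are positive and the counters it zero-tests are zero. A special instruction, *start*, has no source and zero-tests every counter.

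A **run** is a sequence of executable instructions that begins with *start*, in which the source of each later instruction is the preceding target. Machines may be nondeterministic.

Some states, other than the target of *start*, are **output states** and may carry labels. An instruction whose target is an output state is an **output instruction**, and it inherits the label. We may also specify labels directly on instructions and allow self-loops. To recover the form above, let each state record the last label, if any, and the parity of the number of steps.

We use Minsky's theorem [20]. For every c.e. set of tuples of nonnegative integers, there is a deterministic counter program which, started with a tuple in designated counters and zeros elsewhere, halts exactly when the tuple is in the set.

Let $\Delta=\{x\in\mathbb R_+^K:\sum_kx_k\le1\}$.

**Lemma 2.** *Let $C'\subseteq\Delta$ be a c.e. convex corner. There is a machine with output labels $0,1,\dots,K$ such that:*

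*(a) If a finite run has $\ell_0$ non-output and $\ell_1$ output instructions, then the vector counting its labels $1,\dots,K$ lies in $(\ell_1+\ell_0/2)C'$.*

*(b) For a dense set of $x\in C'$, some infinite run with bounded counters has label $k$ with limiting frequency $x_k$ for each $k\ge1$.*

*Proof.* Consider the tuples $(b_0,\dots,b_K)$ of nonnegative integers with sum $b>0$ such that $(b_1,\dots,b_K)/b$ appears in the list for $C'$. They form a c.e. set. The machine guesses a tuple and runs Minsky's program on a copy of it.

Put $\ell=2b+2(K+1)$. If the program halts, the machine performs at least $2\ell$ further non-output instructions and then repeats the following loop. For $k=0,\dots,K$, it moves $b_k$ to a spare counter and back, one unit per instruction. These $2b_k$ instructions have label $k$. The two zero-tests that end the transfers have label $0$. There are no outputs outside the loop.

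The loop has length $\ell$ and frequency vector $x=(2b_1,\dots,2b_K)/\ell\in C'$. Scaling the tuple makes $x$ tend to the listed point, which proves (b).

Part (a) is trivial for a run without outputs. Otherwise, let the run contain exactly $p$ complete loops. Its count vector is at most $(p+1)\ell x$, while $\ell_1\ge p\ell$ and $\ell_0\ge2\ell$. ∎

## Appendix C: A Network That Checks Runs

Fix a machine, an integer $n\ge3$, and a set $J_q\subseteq\mathbb Z_n$ for each output state $q$. For an output instruction $\tau$ with target $q$, write $J_\tau=J_q$.

### Stations and frames

We describe each tunnel as a sequence of distinct **stations**. Its first station is an **entry**, and entries occur in no other position. Time consists of identical **frames**, each a list of steps. A step activates one station with a stated capacity. An activated entry admits up to that many packets chosen by the controller. Any other activated station forwards waiting packets in priority order, up to that capacity. A forwarded packet reaches its next station before the next step.

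This describes a priority network. Make each station a link between two new nodes, with a controllable tail if it is an entry. Join consecutive stations by connecting links, and likewise join the last station of a tunnel to its endpoint. Give each connecting link a constant capacity at least as large as every station capacity. Let each step last two slots, with its station active in the first. No packet waits for a connecting link, and a tunnel with $s$ stations has $2s$ links.

### The ring

The ring has $n$ tunnels called **lanes**, indexed by $\mathbb Z_n$. It uses entries $E_j$, **gates** $G_j$, and **crossings** $X_{i,j}$ for $i\ne j$. Lane $j$ is
$$E_j,\ X_{j+1,j},X_{j+2,j},\dots,X_{j-1,j},\ G_j,\ X_{j,j+1},X_{j,j+2},\dots,X_{j,j-1}.$$
At $X_{i,j}$, lane $i$ has priority over lane $j$.

With $i=s\bmod n$, **turn** $s$ is the sequence of steps that activates
$$X_{i,i+1},X_{i,i+2},\dots,X_{i,i-1},\ G_{i+1},$$
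each with capacity 1. A lane-$i$ packet that passes $G_i$ in turn $s-1$ is therefore delivered in turn $s$, and it occupies every crossing of that turn.

Only lanes carry real traffic. If lane $j$ is assigned to a flow, the tail of $E_j$ is identified with the source of that flow, and the lane ends at its destination. All other tunnels end at a separate controllable node.

### The checker

Add a **test** station $A_\tau$ for each instruction $\tau$, an entry $I_c$ and a **store** $S_c$ for each counter $c$, and stations $U_q,V_q$ for each state $q$. Fix an order of the tests. Each group of tests in the table is visited in that order, and $\circ$ denotes a private entry.

| Tunnel | Defined for | Stations |
|---|---|---|
| state$(q)$ | every $q$ | $\circ$; the tests with target $q$; $U_q$; $G_0,\dots,G_{n-1}$ if $q$ is an output state; $V_q$; the tests with source $q$ |
| in$(c,\tau)$ | every $c,\tau$ | $I_c$; $A_\tau$; if $\tau$ increments $c$, then also $S_c$ and the tests that decrement $c$ |
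| out$(c,\tau)$ | $\tau$ not decrementing $c$ | $\circ$; $S_c$; $A_\tau$ |
| probe$(X,\tau)$ | output $\tau$, crossing $X$ | $\circ$; $X$; $A_\tau$ |
| idle$(j,\tau)$ | output $\tau$, $j\notin J_\tau$ | $E_j$; $A_\tau$ |

When $\tau$ increments $c$, the packets of in$(c,\tau)$ are called **counter packets** of $c$. The priorities are as follows, and are otherwise arbitrary.

- At $A_\tau$, the tunnel of the target state of $\tau$ is last.
- At $S_c$, out$(c,\tau)$ ranks below the counter packets if $\tau$ zero-tests $c$, and above them otherwise.
- At a crossing, probes rank below lanes.
- At a gate, state tunnels rank above the lane.

The **witnesses** of $\tau$ are:

- one packet of the tunnel of its source state, unless $\tau$ is *start*;
- for each $c$, one packet of in$(c,\tau)$;
- for each $c$, one packet coming from $S_c$, which is a counter packet if $\tau$ decrements $c$ and a packet of out$(c,\tau)$ otherwise;
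- if $\tau$ is an output instruction, one packet of each probe$(X,\tau)$ and each idle$(j,\tau)$.

Let $\nu_\tau$ be their number. Let $D$ exceed every $\nu_\tau$ and three times the number of tunnels. A frame has six phases.

1. Activate every entry except those of the probes, and then every store, all with capacity 1.
2. Activate each test $A_\tau$, in order, with capacity $\nu_\tau$.
3. Activate all $U_q$, then $G_0,\dots,G_{n-1}$, then all $V_q$, with capacity $D$.
4. **Flush** the tests, that is, activate them in order with capacity $D$.
5. Perform turns $1,\dots,4n$. Just before turn $n-1$, activate all $U_q$ with capacity $D$. Just after turn $3n$, flush the tests again and activate the probe entries with capacity 1.
6. Activate all $V_q$ with capacity $D$.

A frame **executes** $\tau$ if a packet of the tunnel of its target state is left waiting at $A_\tau$ in phase 2. That packet is called **late**. An **output frame** is a frame that executes an output instruction.

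**Lemma 3.** *This network has the following properties.*

*(i) Under any controller, each frame executes at most one instruction. The frames that execute one split into blocks of consecutive frames, each forming a run.*

*(ii) An output frame executing $\tau$ delivers at most one packet on each lane of $J_\tau$, and none on the other lanes. Every other frame delivers at most four lane packets.*

*(iii) From an empty underlay, the controller can execute any run in consecutive frames, delivering one packet on each lane of $J_\tau$ at every output instruction $\tau$. Between frames, the underlay then holds only counter packets representing the counter values, at most one state packet, and the probes for the next instruction.*

*(iv) If at most $\delta$ instructions touch any state and at most $\delta$ decrement any counter, then every tunnel has at most $2\max\{2n,n+3+\delta\}$ links.*

*Proof.* Part (iv) follows from the routes. We prove the rest in five steps.

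**Step 1: movement of the checker's packets.** We claim that at the start of a frame, apart from packets at stores and crossings, the checker holds only:

- a packet that was late in the preceding frame, now at the first test after its $V_q$;
- probes that passed their crossings in the last $n$ turns of the preceding frame, at most one per probe tunnel.

This holds initially. Assume it for some frame. The stations $I_c$, $S_c$ and $E_j$ each pass at most one packet in phase 1. Hence at most one packet fills each of the $\nu_\tau$ witness positions at $A_\tau$. Tests are activated in the order in which routes visit them, so no witness waits in phase 2. Each witness leaves the network, except that new counter packets join their stores.

The only other packet that can reach $A_\tau$ in phase 2 is a single, newly admitted packet of its target state. That packet is left waiting exactly when all witnesses of $\tau$ are present. The entry $I_1$ admits only one packet, so at most one instruction is executed and at most one packet is late.

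A new state packet that is not late passes $U_q$, any gates and $V_q$ in phase 3, and has left by the end of phase 4. A late packet reaches $U_q$ in phase 4 and passes it just before turn $n-1$. If $q$ is an output state, it then occupies $G_j$ in turn $n-1+j$, for $j=0,\dots,n-1$. It passes $V_q$ in phase 6.

Finally, the second flush removes the probes that passed their crossings in the first $3n$ turns. Each crossing is activated once after that. This proves the claim.

**Step 2: executed instructions form runs.** Let $z_c$ be the number of counter packets at $S_c$ at the start of a frame that executes $\tau$. The packet admitted at $I_c$ belongs to in$(c,\tau)$. So a counter packet joins $S_c$ exactly when $\tau$ increments $c$.

If $\tau$ decrements $c$, then $S_c$ forwarded a counter packet, and $z_c>0$. Otherwise it forwarded a packet of out$(c,\tau)$ and no counter packet. In the case of a zero-test, the priorities then imply $z_c=0$. Thus $\tau$ is executable at $z$, and the frame updates $z$ as $\tau$ prescribes.

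If $\tau$ is not *start*, its state witness was late in the preceding frame. That frame therefore executed an instruction whose target is the source of $\tau$. This proves (i).

**Step 3: the ring outside output frames.** Consider consecutive non-output frames that begin with no lane packet in the network, and number their turns consecutively. By Step 1, no state packet is at a gate during these turns. A gate receives at most one lane packet at a time and forwards it in the same turn. So no lane packet is at a gate between turns.

We claim that at most one of any $n$ consecutive turns delivers a lane packet. Otherwise, choose delivering turns $s<u<s+n$ with $u$ as small as possible, and let $i\ne j$ be their residues. By minimality, none of the turns $s-n+1,\dots,s-1$ delivers.

Let $p$ be the packet delivered in turn $u$. It passes $G_j$ in turn $u-1$. It did not pass $X_{i,j}$ in turn $s$, because lane $i$ occupied that crossing. So it passed $X_{i,j}$ in turn $s-n$ or earlier, and in particular turn $s-n$ lies within our frames. At the end of turn $s-n$, it must be waiting at one of
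$$X_{i+1,j},\dots,X_{j-1,j}.$$
If this list is empty, we already have a contradiction. Otherwise, turns $s-n+1,\dots,u-n-1$ activate these crossings in order, with no higher-priority packet present. From the crossing that holds $p$ onward, each forwards some lane-$j$ packet. The last such packet passes $G_j$, so turn $u-n$ delivers. Since $s-n<u-n<s$, this is a contradiction.

Each of these frames therefore delivers at most four lane packets.

**Step 4: the ring in output frames.** We show by induction that every output frame begins and ends with no lane packet in the network, and has none after turn $3n-1$. This also justifies applying Step 3 to every maximal sequence of non-output frames.

Consider an output frame executing $\tau$. After turn $3n$ of the preceding frame, no lane packet was at a gate, by Step 3 or the induction hypothesis. In the remaining turns, every crossing forwarded a probe, so no lane packet was at a crossing either. The lanes are therefore empty when the output frame begins.

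For $j\notin J_\tau$, the entry $E_j$ is used by idle$(j,\tau)$. Each other lane receives at most one packet. Take $j\in\{0,\dots,n-1\}$. The packet of lane $j$ passes its first $n-1$ crossings in turns $j+1,\dots,j+n-1$. In the last of these turns, the late packet stops it at $G_j$. It passes the gate in turn $j+2n-1$ and is delivered in turn $j+2n\le3n-1$. No conflict at a crossing disturbs this schedule, since all gates are reached by turn $2n-2$ and no delivery precedes turn $2n$. This proves (ii).

**Step 5: executing a run.** In the frame for $\tau$, inject one packet into the tunnel of its target state and into each existing tunnel in$(c,\tau)$ and out$(c,\tau)$. If $\tau$ is an output instruction, also inject its idle packets and one packet on each lane of $J_\tau$, and inject its probes in the preceding frame. Inject nothing else.

Since $\tau$ is executable, each store forwards the required packet. The probes pass because the lanes are empty in the last $n$ turns. All witnesses are therefore present, and (iii) follows by induction. ∎

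## Appendix D: Proof to Theorem 1

Statement 2 clearly implies statement 1. If the policy is computable, we can list all cycles and all nonnegative rational vectors dominated by their rates. By Lemma 1, statement 1 implies statement 3.

Now let $C$ be a c.e. convex corner. Choose integers $a\ge1$ and $m\ge3$ such that
$$C'=C/a\subseteq\Delta,\qquad 8\Delta\subseteq mC'.$$
Apply Appendix C to the machine of Lemma 2, with $n=Km$. Assign $m$ lanes to each flow. Let $J_q$ be the lanes of flow $k$ if $q$ has label $k\ge1$, and let $J_q=\emptyset$ for label $0$. Add idle slots to the frame so that its length $P$ is a multiple of $m$.

By Lemma 3, a non-output frame delivers a vector in $4\Delta\subseteq(m/2)C'$. By Lemma 2(a), a block with $\ell_0$ non-output and $\ell_1$ output frames delivers a vector in
$$\frac{m\ell_0}{2}C'+m\Big(\ell_1+\frac{\ell_0}{2}\Big)C'=m(\ell_0+\ell_1)C'.$$
A prefix of a run is a run, so the first $F$ frames deliver a vector in $FmC'$. Hence $\Lambda\subseteq(m/P)C'$. Lemma 2(b) and Lemma 3(iii) give the reverse inclusion.

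Finally, take $aP/m$ copies of the network that share only the sources and destinations. Their delivery vectors add. By convexity, the combined stability region is $aC'=C$. ∎

## Appendix E: Proof to Theorem 2

In a batch $x$, link $e$ carries $n_e\le\gamma(x)\kappa_e/P+|\mathcal R|$ packets. If a packet waits at $e$ for $P$ consecutive slots, the link sends $\kappa_e$ others. The packet therefore crosses $e$ within
$$P\lceil n_e/\kappa_e\rceil\le\gamma(x)+P(|\mathcal R|+1)$$
slots.

Let $T_i$ be the length of batch $i$, and let $x_i$ be the vector of arrivals during it. The function $\gamma$ is monotone, homogeneous and subadditive, and is at most $P$ on each unit coordinate vector. Since $d\gamma(\lambda)\le1-\epsilon$,
$$T_{i+1}\le(1-\epsilon)T_i+dP\|x_i-T_i\lambda\|_1+b',\qquad b'=dP(|\mathcal R|+1).$$

The length $T_i$ is determined when batch $i$ starts. Given $T_i$, the vector $x_i$ is a sum of $T_i$ i.i.d. arrival vectors, so
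$$\mathbb E\|x_i-T_i\lambda\|_1^2\le K^2a_{\max}^2\,\mathbb E[T_i].$$
Put $\theta_i=(\mathbb E[T_i^2])^{1/2}$ and $b=dPKa_{\max}$. Minkowski's inequality gives
$$\theta_{i+1}\le(1-\epsilon)\theta_i+b\sqrt{\theta_i}+b'\le\Big(1-\frac\epsilon2\Big)\theta_i+\frac{b^2}{2\epsilon}+b'.$$
Since $\theta_1=1$, every $\theta_i$ is at most $\theta=b^2/\epsilon^2+2b'/\epsilon$.

During batch $i$, the backlog is at most $Ka_{\max}(T_{i-1}+T_i)$, where $T_0=0$. Its expected sum over the batch is thus at most $2Ka_{\max}\theta^2$. The first $T$ batches cover the first $T$ slots, which proves the bound. A bounded time average and bounded increments imply $\mathbb E[Q(t)]/t\to0$. Letting $\epsilon\to0$ gives $\Lambda_{\rm LP}/d\subseteq\Lambda$. ∎

## Appendix F: Proof to Theorem 3

Fix a deterministic counter program $\Pi$ that halts on input $N$ exactly when $N\in H$, and that clears its counters before halting. The machine $M_N$ performs *start*, loads $N$ by a chain of $N$ increments, and runs $\Pi$. If $\Pi$ halts, it alternates forever between two output states with $J_q=\mathbb Z_n$, keeping all counters unchanged.

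The bound $\delta$ of Lemma 3(iv) does not depend on $N$. Let $n=\lfloor d/4\rfloor$, and take $d_0$ large enough that $n\ge\max\{\delta+3,26\}$. Every tunnel then has at most $4n\le d$ links. Assign all lanes to one flow.

Each lane entry has capacity 1 per frame. Each crossing has capacity 4 per frame and carries two lanes, and the remaining links impose no further constraint. Hence $\Lambda_{\rm LP}=[0,n/P]$.

If $N\in H$, Lemma 3(iii) gives $\lambda^*=n/P$. Otherwise no run contains an output instruction, and Lemma 3(i)–(ii) gives $\lambda^*\le4/P$. Since $d\le4n+3$ and $n\ge12$, we have $4/n\le17/d$. ∎

## Appendix G: Proof to Theorem 4

Modify $M_N$ by adding a counter. Every instruction of the chain and of $\Pi$ increments it, and every output instruction decrements it. Build the network $\mathcal N_N$ as in Appendix F, enlarging $d_0$ if necessary.

Let $N\in H$, and let $L\ge2$ be the number of instructions performed by the chain and by $\Pi$. The maximal run has $L+1$ non-output instructions followed by $L$ outputs, and it ends with all counters zero. Every run is a prefix of it. Executing this run and waiting one more frame gives a cycle, so
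$$\lambda^*\ge\frac{nL}{(2L+2)P}\ge\frac{n}{3P}.$$
Since $d\le4n+3$ and $n\ge18$, any $\lambda\ge100\lambda^*/d$ satisfies $\lambda P\ge8$.

Let $w=\lfloor L/2\rfloor$. Call a frame **starved** if it is preceded by $w$ consecutive non-output frames. A block with $1\le\ell\le L$ outputs occupies more than $L+\ell$ frames. It prevents at most $\ell+w\le\frac34(L+\ell)$ frames from being starved. On every sample path, at least $F/4-w$ of the first $F$ frames are therefore starved.

Let $Y_f$ count the arrivals in the $w$ frames before frame $f$. Its mean is $\lambda Pw\ge8w$, and $\mathbb E|Y_f-\lambda Pw|\le\sqrt{Pw}$. If $f$ is starved, those frames deliver at most $4w$ packets, and frame $f$ delivers at most $n$. Throughout frame $f$, the real backlog is then at least
$$4w-n-|Y_f-\lambda Pw|.$$
Provided that $4w\ge n$, averaging shows that the lower limit in the theorem is at least
$$w-n/4-\sqrt{Pw}.$$

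Both $P$ and $\Phi(\mathcal N_N)$ are computable from $N$. No computable function of $N$ bounds $L$ on $H$, since such a bound would decide $H$. For some $N\in H$, we thus have $4w\ge n$ and $w-n/4-\sqrt{Pw}\ge\Phi(\mathcal N_N)$. ∎

## Appendix H: Proof to Theorem 5

Choose an integer $a$ with $C'=C/a\subseteq\Delta$, and take the machine of Lemma 2. Stations are now active in every slot. An instruction must therefore control the counters during a whole window of slots, and lateness must be certified by further packets.

### The checker

The tests are a station $A_\tau$ for each instruction and a station $B_q$ for each state with a label in $\{1,\dots,K\}$. Number them $1,\dots,h$, give the $i$th test the **offset** $o=3i$, and put $W=3h+4$. Let $\mathrm{Out}(q)$ consist of the tests $A_\tau$ with source $q$, together with $B_q$ if it exists.

We also use entries $I_c$ and $E_q$, stores $S_c$, stations $U_q$ and private entries, all of capacity 1. Consecutive stations of a tunnel are joined by a private path of large capacity. Choosing its length gives any transit time of at least three slots.

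We specify each tunnel by a timetable. It lists the slots, relative to an arbitrary time $t$, in which a packet that never waits would pass each station. Below, $o$ is the offset of the test concerned, $0\le i<W$, and a private entry is passed three slots before the next station.

- **in$(c,\tau,i)$:** $I_c$ at $t-i$; $A_\tau$ at $t+o$. If $i=0$ and $\tau$ increments $c$, it continues to $S_c$ at $t+W$ and to the tests that decrement $c$ at $t+W+o$. The packets of these longer tunnels are the counter packets.
- **out$(c,\tau,i)$**, omitted if $i=0$ and $\tau$ decrements $c$: a private entry; $S_c$ at $t-i$; $A_\tau$ at $t+o$.
- **state$(q)$:** $E_q$ at $t-W+1$; the tests with target $q$ at $t-W+1+o$; $U_q$ at $t$; $\mathrm{Out}(q)$ at $t+o$.
- **gap$(q)$:** $E_q$ at $t-W+1$; $\mathrm{Out}(q)$ at $t+o$.
- **probe$(q)$:** a private entry; $U_q$ at $t-1$; $\mathrm{Out}(q)$ at $t+o$.

At $S_c$, out$(c,\tau,i)$ ranks below the counter packets if $i=0$ and $\tau$ zero-tests $c$, and above them otherwise. At $U_q$, the probe ranks below state$(q)$.

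Every test in $\mathrm{Out}(q)$ has one packet each of state$(q)$, gap$(q)$ and probe$(q)$ as witnesses. For every $c$ and $i$, the test $A_\tau$ also has one packet of in$(c,\tau,i)$ and one of out$(c,\tau,i)$ as witnesses. A counter packet coming from $S_c$ replaces the latter when that tunnel is omitted.

The capacity of a test is its number of witnesses, and witnesses have priority there. Each witness position is fed at a fixed delay from a station of capacity 1. So it receives at most one packet per slot, and witnesses never wait at a test. A test **fires at time $t$** if all its witnesses are present in slot $t+o$. Otherwise it has spare capacity in that slot.

### Firings form runs

If $A_\tau$ fires at $t$, then in$(1,\tau,i)$ uses $I_1$ in slot $t-i$ for every $i$. Distinct firings of instruction tests therefore have disjoint windows $(t-W,t]$.

Let $z_c(t)$ count the counter packets that have passed $I_c$ but not $S_c$ by the end of slot $t$. Suppose that $A_\tau$ fires at $t$. No counter packet passes $I_c$ or $S_c$ in slots $t-W+1,\dots,t-1$. Exactly $z_c(t-W)$ counter packets are then waiting at $S_c$ in slot $t$. As in Step 2 of Lemma 3, $\tau$ is executable at $z(t-W)$ and produces $z(t)$.

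Next, suppose that a test in $\mathrm{Out}(q)$ fires at $t$. We claim that a test with target $q$ fires at $t-W$. Let $p$ be the state packet that passed $U_q$ in slot $t$. It entered by slot $t-W+1$. The gap packet used $E_q$ in that slot, so $p$ entered by slot $t-W$. The probe shows that no state packet was at $U_q$ in slot $t-1$.

If $p$ had passed each test with target $q$ by slot $t-W+o$, it would have reached $U_q$ by slot $t-1$. So $p$ was waiting at one of these tests in its slot $t-W+o$. If none of them fired at $t-W$, that test and each later one would forward some state packet in its slot $t-W+o$. A state packet would then be at $U_q$ in slot $t-1$, a contradiction.

The firings of instruction tests thus split into runs, with one instruction every $W$ slots. Each firing of $B_q$ corresponds to a distinct firing of an instruction with target $q$. Let $g_k(T)$ count the firings of the stations $B_q$ with label $k$ up to time $T$. By Lemma 2(a),
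$$g(T)\in(T/W+1)C'.\tag{1}$$

### The flows

Flow $k$ has two tunnels, both through its own single-transmitter node $Z_k$.

- The **upper** tunnel has an entry of capacity 1. It visits the stations $B_q$ with label $k$ at $t+o$, with lowest priority, and leaves $Z_k$ on its first link, of capacity 3.
- The **lower** tunnel goes directly to $Z_k$ and leaves on its second link. All of its links have capacity 1.

Each $B_q$ has capacity 3, so upper packets never wait at $Z_k$. If $b_t$ of them reach $Z_k$ in slot $t$, the node sends at most $1+(b_t-1)^+$ packets.

Consider one station $B_q$ in one slot, with $u$ upper arrivals and $v$ upper departures. If $v=0$, then $u=0$ or the test fires. In all cases,
$$(v-1)^++(u-v)\le(u-1)^++\mathbf 1\{B_q\text{ fires}\}.$$
The sum of $u-v$ over the first $T$ slots is a queue length, and hence nonnegative. Sum the inequality over time and along the tunnel, noting that $u\le1$ at the first test. This gives $\sum_{t<T}(b_t-1)^+\le g_k(T)$. Flow $k$ therefore delivers at most $T+g_k(T)$ packets in $T$ slots. By (1),
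$$\Lambda\subseteq[0,1]^K+C'/W.$$

For the reverse inclusion, take a run from Lemma 2(b) with frequency vector $x$. Schedule its instructions $W$ slots apart, starting at time $2W$. For an instruction $\tau$ at time $t$ with target $q$, inject its in and out packets according to their timetables. Inject state$(q)$ in slot $t$, gap$(q)$ in slot $t+1$, and a probe timed to pass $U_q$ in slot $t+W-1$.

Inductively, $A_\tau$ fires at $t$ and delays the state packet by exactly one slot. The three witnesses of $q$ are then present for time $t+W$. In particular, $B_q$ fires at that time if it exists.

Inject an upper packet of every flow in every slot. Each firing of $B_q$ delays one upper packet by one slot. That packet then travels with its successor and meets no more witnesses. This frees one slot at $Z_k$, for which the controller supplies a lower packet. The underlay backlog is bounded, and flow $k$ is delivered at rate $1+x_k/W$. Hence $\Lambda=[0,1]^K+\eta C$ with $\eta=1/(aW)$. ∎
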